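# The Critical Exponent 1/5 for an Adaptive log-optimal Portfolio Algorithm with Power-law Learning Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

The adaptive algorithm of Huang and Ye seeks a log-optimal portfolio by stochastic gradient steps in the square roots of the weights. Its convergence theorem assumes that different portfolios have different gains. We determine when this assumption can be dropped, for learning rates $c_0(t+t_0)^{-\alpha}\le1$ and i.i.d. price relatives bounded above and away from zero. If $1/5<\alpha\le1$, then in every such market, and from every start with nonzero coordinates, the algorithm converges almost surely to a single log-optimal portfolio. If $0<\alpha\le1/5$, then in one explicit market of nine stocks it almost surely fails to converge, from every such start. The optimal portfolios of this market form a triangle, and the limit points fill its boundary.

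**Keywords:** log-optimal portfolio, stochastic approximation, redundant stocks, heteroclinic cycle.

**AMS Subject Classification:** 62L20, 91G10.

## §1. Introduction

This paper determines how slowly a power-law learning rate may decrease if the algorithm of Huang and Ye [6] is to settle on one portfolio in markets with redundant stocks.

Consider $m$ stocks whose daily price relatives are independent copies of a random vector $X$. A portfolio is a probability vector $b$. It is log-optimal if it maximizes
$$W(b)=\mathsf E\log\langle b,X\rangle .$$
Huang and Ye substitute $b_i=w_i^2$ and take stochastic gradient steps in $w$. They prove almost sure convergence to an equilibrium under two assumptions: the price relatives are bounded above and away from zero (A1), and no two portfolios have almost surely the same gain (A2). Their theorem allows every learning rate $\eta_t\asymp t^{-\alpha}$ with $0<\alpha\le1$.

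Assumption A2 fails if one asset is a fund made of the others, or if the stocks outnumber the scenarios by two or more. The optimal portfolios may then form a polytope, along which the iterates are free to move.

For $\alpha>1/2$ this motion is controlled by the classical condition $\sum\eta_t^2<\infty$ [12]. For slower rates, the closest results known to us give convergence to the set of solutions. See Bervoets, Faure and Renou [2] for the analogous update without squares, and [10] for nonexpansive maps. The iterates themselves can diverge on convex problems when $\sum\eta_t^2=\infty$ [7]. Li, Wang and Arora [8] describe the motion along a manifold of minimizers over $\eta^{-2}$ steps, assuming a Hessian of constant rank. For general noise this motion can already be a rotation [4], [8].

One might therefore expect the critical exponent to be $1/2$. We prove that it is $1/5$. Under A1 alone, for power-law rates and a start with nonzero coordinates, the algorithm converges to one log-optimal portfolio whenever $1/5<\alpha\le1$ (Theorem 1). No interiority or strict complementarity is assumed. For every $0<\alpha\le1/5$, it circulates forever in a fixed market of nine stocks, returning arbitrarily close to each of three portfolios with disjoint supports (Theorem 2).

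The reason is that the noise creates drifts of orders $\eta^2,\eta^3,\dots$ along the optimal set. Up to order $\eta^4$, these combine into the gradient of one convex quadratic function. At order $\eta^5$ this structure breaks down. The main technical step is an averaging lemma that remains valid when weights tend to zero at arbitrary speeds.

Several tools are borrowed. We use correctors in the manner of Talay and Tubaro [15], and Moreau envelopes as Lyapunov functions as in [5]. Our passage through a chain of scales resembles the last-iterate argument of [13]. The final uniqueness argument is the one used for log-linear models [3]. The cycle is of May–Leonard type [9], and the escape from its centre is in the spirit of Pemantle [11].

Section 2 gives the algorithm and the quoted results. Section 3 proves convergence, and Section 4 constructs the example.

## §2. Algorithm descriptions

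We make one assumption on the market.

**A1:** The gain vectors $X(1),X(2),\dots$ are independent copies of a vector $X$ with values in a compact subset of $(0,\infty)^m$.

The learning rates are
$$\eta_t=c_0(t+t_0)^{-\alpha},\qquad c_0,t_0>0,\quad 0<\alpha\le1,\quad \eta_0\le1. \tag{1}$$

**Algorithm P** ([6], without the halting rule):

Step 0. Choose $w(0)\in\mathbb R^m$ with no zero coordinate.

Step 1. For $t=0,1,\dots$, put $b_i(t)=w_i(t)^2$ and
$$w_i(t+1)=w_i(t)\Big(1-\eta_t+\eta_t\frac{X_i(t+1)}{\langle b(t),X(t+1)\rangle}\Big). \tag{2}$$

A zero coordinate would stay zero, which explains Step 0. Signs are preserved, so $w(t)$ converges if and only if $b(t)$ does.

We usually omit the time index. We write $\Delta Y_t=Y_{t+1}-Y_t$, and $\mathsf E$ is expectation over the next gain vector $X$, given the past. Bounds involving this vector are meant to hold for all its values. Powers, logarithms and exponentials of vectors are coordinatewise. The notation $Y_t=\tilde O(a_t)$ means that almost surely $|Y_t|=O(t^\epsilon a_t)$ for every $\epsilon>0$.

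Put $S=\langle b,X\rangle$, $y=\log b$ and $\delta=\sum b_i-1$. Then
$$\Delta y=2\log\big(\mathbf 1+\eta(X/S-\mathbf 1)\big),\qquad \delta_{t+1}=(1-\eta)^2\delta_t+\eta^2\big(\langle b,X^2\rangle/S^2-1\big). \tag{3}$$
The second identity keeps $\sum b_i$ between two positive constants [6, Theorem 1]. It also gives $\delta=O(\eta)$ when $\alpha<1$.

We use three published results.

**(F1)** [12]. If $Y_t,a_t,a'_t\ge0$ are adapted and $\mathsf EY_{t+1}\le(1+a_t)Y_t+a'_t$, then $Y_t$ has a finite limit a.s. on the event $\sum(a_t+a'_t)<\infty$.

**(F2)** [1, Proposition 4.1, Theorem 5.7, Proposition 6.4]. Let a bounded sequence satisfy $\Delta u_t=\gamma_tG(u_t)+U_t$, with $G$ smooth near its closure, $0<\gamma_t\to0$ and $\sum\gamma_t=\infty$. Suppose that the sums of $U_t$ over intervals on which $\sum\gamma_t\le1$ tend to zero as the intervals recede. Then the limit set is compact, connected, invariant and internally chain transitive for $\dot u=G(u)$. Suppose also that a continuous function decreases strictly along trajectories outside a compact invariant set, and takes finitely many values on that set. Then the limit set lies in that set, and the function is constant on the limit set.

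**(F3)** [14]. If $Z$ has full column rank, then $(Z^TDZ)^{-1}Z^TD$ is bounded uniformly over positive diagonal matrices $D$.

**Lemma 1** Let $Y_t\ge0$ be adapted and $l_t\asymp t^{-a}$. Suppose that a.s., for all large $t$, we have $|\Delta Y_t|\le l_t$, and that at those of these times when $Y_t\ge l_t$,
$$\mathsf E\Delta Y_t\le-\mu_t<0,\qquad \mathsf E(\Delta Y_t)^2/Y_t+Y_t/t=o(\mu_t).$$
Then $Y_t=\tilde O(l_t)$.

**Proof** Fix $\epsilon\in(0,1)$ and an integer $k>1/\epsilon$, and put $R_t=(t^{a-\epsilon}Y_t)^k$. For large $t$ with $Y_t\ge l_t$, the binomial formula gives $\mathsf ER_{t+1}\le R_t$. At the other large times, $R_{t+1}\le Ct^{-k\epsilon}$. By (F1), $R_t$ is bounded. □

## §3. Convergence analysis of Algorithm P

Fix a log-optimal portfolio $b^*$ and replace $X$ by $X/\langle b^*,X\rangle$. This preserves A1, the recursion and the optimal set. Now $\langle b^*,X\rangle=1$, and the Kuhn–Tucker conditions say that $\mathsf EX_i\le1$, with equality when $b_i^*>0$. Call stock $i$ *active* if $\mathsf EX_i=1$. The convex function
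$$f(b)=\delta-\mathsf E\log S=\sum_ib_i(1-\mathsf EX_i)+\mathsf E[S-1-\log S]$$
is nonnegative and vanishes exactly at the log-optimal portfolios.

**Lemma 2** Almost surely $f(b(t))\to0$. If $\alpha<1$, the weights of inactive stocks decay faster than every power of $t$.

**Proof** The mean of $\Delta w$ is $-\frac\eta2\nabla_wf$. A critical point minimizes $f$ among vectors with the same support, so there are finitely many critical values. Azuma's inequality and the Borel–Cantelli lemma verify the noise condition of (F2). Hence $f(b(t))$ converges.

The quantity $D=\delta-\langle b^*,y\rangle$ is bounded below, has increments $O(\eta)$, and satisfies
$$\mathsf E\Delta D=-2\eta\big(\delta+\mathsf E[1/S-1]\big)+O(\eta^2)\le-2\eta f+C\eta^2.$$
Its martingale part is $o(\sum_{n<t}\eta_n)$, so the limit of $f$ is zero. Then $\mathsf E(S-1)^2\to0$, and (3) gives $y_i(t)/\sum_{n<t}\eta_n\to2(\mathsf EX_i-1)$. □

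Until Theorem 1 we assume $\alpha\le1/2$ and retain only the active coordinates. By Lemma 2, they obey the recursion for the market of active stocks, with an error smaller than every power of $t$. The remainders below absorb this error.

Write $\mathsf EXX^T=ZZ^T$, with $Z$ of full column rank. Then $X=ZU$ with $\mathsf EUU^T=I$. The vector $u=\mathsf EU$ satisfies $Zu=\mathbf 1$ and $Z^Tb^*=u$, so $\langle u,U\rangle=1$ and $|u|=1$. Put
$$s=Z^Tb-u,\qquad M=Z^T\operatorname{diag}(b)Z .$$
Then $S=1+\langle s,U\rangle$ and $Mu=u+s$. The function $f=\mathsf E[S-1-\log S]$ depends only on $s$, with gradient and Hessian
$$\sigma=\mathsf E[UU^T/S]\,s,\qquad \Gamma=\mathsf E[UU^T/S^2].$$
With $\zeta=U/S-u$ and $\Pi=I-uu^T$, we have
$$\Delta y=2\eta Z\zeta-\eta^2(Z\zeta)^2+O(\eta^3),\qquad \mathsf E\zeta=-\sigma,\qquad \mathsf E\zeta\zeta^T=\Pi+O(|s|). \tag{4}$$
Let $\Omega=\{y:f<f_0\}$ for a sufficiently small $f_0>0$. On $\Omega$ the vector $s$ is small, $b$ is bounded, and $f\asymp|s|^2\asymp|\sigma|^2$. However, $M$ can be arbitrarily close to singular.

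**Lemma 3** On $\Omega$ we have $\langle\sigma,M\sigma\rangle\ge c|s|^3$. Along the algorithm, $s=\tilde O(\eta^{1/6})$.

**Proof** Let $v\in u^\perp$ minimize $\sum b_i((Zv)_i-1)^2$. It is bounded by (F3). The normal equations give $Mv=s+au$, where $a=\langle s,v-u\rangle$. Thus $M^{-1}s=(v-au)/(1-a)$ is bounded for small $s$. The first assertion follows from
$$c|s|^4\le\langle\sigma,s\rangle^2\le\langle\sigma,M\sigma\rangle\langle s,M^{-1}s\rangle.$$
Since $\Delta s=2\eta M\zeta+O(\eta^2)$, eventually $\mathsf E\Delta f\le-c\eta f^{3/2}+C\eta^2$ and $|\Delta f|\le C\eta$. Apply Lemma 1 with $l_t=\eta^{1/3}$. □

For $y\in\Omega$, define the mean flow by $y_\tau=y+Z\theta_\tau$, $\dot\theta_\tau=-\sigma(y_\tau)$, $\theta_0=0$. A subscript $\tau$ denotes evaluation at $y_\tau$.

**Lemma 4** For every multi-index $k$ there is $C$ such that, for all $y\in\Omega$ and $T\ge3$,
$$\sup_{\tau\le T}|\partial_y^k\theta_\tau|+\int_0^T|\partial_y^k\sigma_\tau|\,d\tau\le C\log^CT.$$

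**Proof** Along the flow, $\dot f=-\langle\sigma,M\sigma\rangle\le-cf^{3/2}$. Hence $\Omega$ is forward invariant and $|\sigma_\tau|\le C/(1+\tau)$, which settles $k=0$. Also $|\dot s|^2=|M\sigma|^2\le-C\dot f$. The Cauchy–Schwarz inequality on dyadic intervals gives $\int_0^\infty|\dot s|\,d\tau\le C$.

Consider a solution of $\dot v=-\Gamma Mv$ started at time $\tau_0$. It satisfies
$$\frac d{d\tau}\langle v,\Gamma^{-1}v\rangle\le-2\langle v,Mv\rangle+C|\dot s||v|^2,\qquad
\frac d{d\tau}\langle v,Mv\rangle\le-c|Mv|^2+\frac{C\langle v,Mv\rangle}{1+\tau}.$$
The first inequality gives $\int_{\tau_0}^\infty\langle v,Mv\rangle\le C|v(\tau_0)|^2$. Multiplying the second by $1+\tau-\tau_0$ and integrating gives $\int_{\tau_0}^\infty(1+\tau-\tau_0)|Mv|^2\le C|v(\tau_0)|^2$. Therefore
$$\int_{\tau_0}^T|Mv|\,d\tau\le C|v(\tau_0)|\sqrt{\log T}. \tag{5}$$

Call a quantity *moderate* if it is at most $C\log^CT$. We show by induction on $|k|\ge1$ that, on $[0,T]$, the derivative $\partial^ky_\tau$ has moderate supremum and total variation, and that $\partial^ks_\tau$ and $\partial^k\sigma_\tau$ have moderate $L^1$ norms.

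The matrix $K=M^{-1}Z^T\operatorname{diag}(b)$ is bounded by (F3). Its variation is moderate because $\dot K=K\operatorname{diag}(\dot y)(I-ZK)$. The chain rule gives
$$\partial^ks=Mv,\qquad \partial^k\sigma=\Gamma Mv+Q,\qquad v=\partial^k\theta+KP.$$
Here $P$ is a polynomial in lower derivatives of $y_\tau$ (a constant if $|k|=1$). The term $Q$ is a sum of products of at least two lower derivatives of $s_\tau$, with bounded coefficients. Thus
$$\dot v=-\Gamma Mv-Q+\frac d{d\tau}(KP),$$
where $v(0)$ is bounded and the forcing has moderate $L^1$ norm. By Duhamel's formula and (5), $Mv$ has moderate $L^1$ norm. So does $\partial^k\dot\theta=-\partial^k\sigma$, which completes the induction. □

Let $\mathcal A$ be the algebra of smooth functions $\ell(y,t)$ on $\Omega\times[3,\infty)$ for which each derivative $(t\partial_t)^j\partial_y^k\ell$ is bounded by some $C\log^Ct$. Let $\mathcal I^k$ be the ideal generated by the monomials of degree $k$ in $\sigma$, with $\mathcal I^k=\mathcal A$ for $k\le0$. A smooth function of $s$ that vanishes to order $k$ at zero belongs to $\mathcal I^k$.

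For adapted sequences, write $F\approx F'$ if
$$\eta_t(F_t-F'_t)=-\Delta\phi_t+\eta_t\xi_{t+1}+\tilde O(\eta_t^3+1/t), \tag{6}$$
where $\phi_t$ is adapted, $\xi_{t+1}$ is a martingale difference, and both are bounded by a deterministic $C\log^Ct$. Functions on $\Omega$ are evaluated at $y(t)$. At the finitely many times when $y(t)\notin\Omega$, these functions and the terms $\phi_t,\xi_{t+1}$ are set to zero.

**Lemma 5** (a) If $F\in\mathcal I^1$, then $F\approx\eta F'$ for some $F'\in\mathcal A$, and $\eta F\approx0$.

(b) If $F\in\mathcal I^3$, then $F\approx0$.

(c) $ss^T\approx\eta(M-uu^T)$.

**Proof** Write $\nabla=Z^T\partial_y$. Let $J_\tau=I+\nabla\theta_\tau$ be the Jacobian of the flow in the coordinates $\theta$. A flow transports its own vector field, so $\sigma_\tau=J_\tau\sigma$. Also $\nabla\sigma_\tau=-\dot J_\tau$.

For $F\in\mathcal I^k$ with $k\ge1$, put
$$\mathcal RF(y,t)=\int_0^\infty e^{-\tau/t}F(y_\tau,t)\,d\tau,\qquad\text{so that}\quad \langle\sigma,\nabla\mathcal RF\rangle=F-\mathcal RF/t.$$
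Both $\mathcal RF$ and $\partial_y\mathcal RF$ belong to $\mathcal I^{k-1}$. To see this, keep one factor $\sigma_\tau$ in each term of the integrand, choosing the differentiated one if there is one. Replace the other $k-1$ factors by $J_\tau\sigma$. Lemma 4 bounds all derivatives of the kept factor in $L^1$, and those of the remaining coefficients in supremum.

Expand the increment of $\phi=\frac12\mathcal RF$ to second order by (4). This gives $F\approx\eta\mathcal DF$, where
$$\mathcal DF=\operatorname{tr}\big(\mathsf E[\zeta\zeta^T]\nabla^2\mathcal RF\big)-\tfrac12\langle\mathsf E(Z\zeta)^2,\partial_y\mathcal RF\rangle\in\mathcal I^{k-2}.$$
Since $\mathcal D(\eta F)=\eta\mathcal DF$, parts (a) and (b) follow.

For (c), note that $ss^T-\sigma\sigma^T\in\mathcal I^3$ entrywise, and that modulo $\mathcal I^1$,
$$\mathcal D(\sigma\sigma^T)=2\int_0^\infty e^{-\tau/t}\dot J\Pi\dot J^T\,d\tau .$$
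Put $M_*=M-uu^T$, evaluated at the initial point. Then $\Gamma M\Pi-M_*\in\mathcal I^1$. Differentiating $\sigma_\tau=J_\tau\sigma$ therefore gives
$$-\dot J_\tau\Pi=J_\tau M_*+\Theta_\tau, \tag{7}$$
where $\Theta_\tau$ is linear in $\sigma$, with coefficients that are moderate together with all their derivatives. Hence
$$2\dot J\Pi\dot J^T=-\frac d{d\tau}(JM_*J^T)-\Theta\dot J^T-\dot J\Theta^T.$$
The last two terms integrate to elements of $\mathcal I^1$. The first integrates to
$$M_*-t^{-1}\int_0^\infty e^{-\tau/t}JM_*J^T\,d\tau.$$
By (7) again, the subtracted term belongs to $t^{-1}\mathcal A+\mathcal I^1$. Part (a) now gives (c). □

In Lemmas 6–8 we assume $1/5<\alpha\le1/3$. Put $\rho=\eta/(1-\eta)$, and let $L_k$ be the linear span of the support of $X^k$. Define
$$H=\sum_{k,l=1}^3A_{kl}(-\rho)^{k+l-2}\,\mathsf E[X^k(X^l)^T]+\rho^4I,\qquad
A=\begin{pmatrix}1&1&1\\1&3/2&2\\1&2&4\end{pmatrix}.$$
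The leading minors of $A$ are $1,\frac12,\frac12$, so $A$ is positive definite. Put $\|v\|^2=\langle v,Hv\rangle$ and $\|v\|_*^2=\langle v,H^{-1}v\rangle$. Then
$$\|v\|^2\asymp\mathsf E\langle v,X\rangle^2+\eta^2\mathsf E\langle v,X^2\rangle^2+\eta^4|v|^2. \tag{8}$$
Both norms change by a factor $1+O(1/t)$ in one step. By duality,
$$\|\eta^{k-1}v\|_*\le C|v|\qquad\text{if } k\in\{1,2\}\text{ and }v\in L_k,\text{ or if }k=3. \tag{9}$$

**Lemma 6** There are a vector polynomial $a(\rho)$ with $a(0)=\mathbf 1$, an adapted sequence $\phi$ and martingale differences $\xi$ such that $z=y+\phi$ satisfies
$$\Delta z=-2\rho(Hb-a)+\eta\xi+R,\qquad \|\phi\|_*+\|\xi\|_*\le C\log^Ct,\quad \|R\|_*=\tilde O(\eta^3).$$

**Proof** By (3),
$$\Delta y=-2\log(1+\rho)\mathbf 1+2\rho\sum_{k=1}^4\frac{(-\rho)^{k-1}}kX^kS^{-k}+O(\eta^5).$$
Expand $S^{-k}$ about $S=1$, and use $U^T(M-uu^T)U=\langle b,X^2\rangle-1$. For $k\le3$, Lemma 5 gives
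$$\mathsf E[X^kS^{-k}]\approx\mathsf E\Big[X^k\Big(1-k(\langle b,X\rangle-1)+\frac{k(k+1)}2\rho(\langle b,X^2\rangle-1)\Big)\Big].$$
It also gives $\rho\,\mathsf E[X^4S^{-4}]\approx\rho\,\mathsf EX^4$.

By projection, all terms in the corresponding identities (6) may be taken in $L_k$. The noise $X^kS^{-k}-\mathsf E[X^kS^{-k}]$ also lies in $L_k$. The four identities enter $\Delta y$ with deterministic factors of orders $1,\eta,\eta^2,\eta^2$. The relative increments of these factors are $O(1/t)=O(\eta^3)$. Thus (9) gives the stated bounds.

The terms linear in $b$ yield exactly the first two columns of $A$, namely $A_{k1}=1$ and $A_{k2}=(k+1)/2$. Inserting the third column and $\rho^4I$ changes the increment by a vector of dual norm $O(\eta^3)$, by (9). The remainder $O(\eta^5)$ has the same bound. The terms independent of $b$, through order $\rho^4$, form $2\rho a(\rho)$. □

Let $p=p(\rho)$ be the unique minimizer of $\frac12\|p\|^2-\langle a,p\rangle$ over $p\ge0$, and put $r=Hp-a$. Then $r\ge0$ and $r_ip_i=0$.

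Comparison with $0$ shows that $p$ is bounded, since $\|p\|\ge c|p|$ for $p\ge0$. On bounded sets the objective equals $\frac12|Z^Tp-u|^2-\frac12+O(\eta)$. Comparison with $b^*$ and Lemma 3 therefore give
$$\|b-p\|=\tilde O(\eta^{1/6}). \tag{10}$$

For each possible support, the Kuhn–Tucker equations have a solution rational in $\rho$, and rational functions have constant sign for small $\rho>0$. Hence, for large $t$, the support of $p$ is fixed, $r$ vanishes on it, and $p,r$ are rational in $\rho$. In particular, $p$ converges and $|\Delta p|\le C\eta/t$. Lemma 6 now reads
$$\Delta z+2\rho r=g,\qquad g=-2\rho H(b-p)+\eta\xi+R,\qquad\|g\|_*=\tilde O(\eta). \tag{11}$$

Define the nonnegative convex function
$$D_t(x)=\sum_i(e^{x_i}-p_i-p_ix_i+p_i\log p_i).$$
For large $t$ and all $x$,
$$D_{t+1}(x-2\rho r)\le D_{t+1}(x)\le D_t(x)+C\frac{\eta\log t}t(1+D_t(x)). \tag{12}$$
The first inequality holds because $r\ge0$ vanishes on the support of $p$. For the second, convexity in $p_i$ bounds the change of a term with $p_i>0$ by $\Delta p_i(\log p_i(t+1)-x_i)$. If $p_i$ has a positive limit, the bracket has modulus at most $C(1+D_t)$. If $p_i\to0$, then $\Delta p_i\le0$, $|\log p_i|\le C\log t$ and $x_i\le C(1+D_t)$.

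Choose $0<\vartheta<\alpha/6$ and an integer $N\ge0$ with $N\vartheta=1-3\alpha$. For a large constant $C_0$ and $0\le j\le N+1$, put
$$\kappa_j=\frac{C_0t^{j\vartheta}}{t\eta},\qquad \Psi_j(t)=\min_x\Big\{D_t(x)+\frac{\kappa_j}2\|z-x\|_*^2\Big\}.$$
Note that $\kappa_N\asymp\eta^2$ and $\kappa_{N+1}=o(\eta)$. The minimizer $x_j$ satisfies
$$G_j:=e^{x_j}-p=\kappa_jH^{-1}(z-x_j).$$

**Lemma 7** Almost surely $\Psi_0,\dots,\Psi_{N+1}$ converge to a common finite limit, and $\|G_N\|=o(\eta)$.

**Proof** Omit $j$ for the moment. Since $\langle y-x,e^y-e^x\rangle\ge0$,
$$\langle G,H(b-p)\rangle=\|G\|^2+\kappa\langle z-x,b-e^x\rangle\ge\|G\|^2-\kappa\|\phi\|_*(\|b-p\|+\|G\|).$$
Use $x-2\rho r$ as a test point at time $t+1$. By (11), the quadratic term increases by at most
$$\langle G,g\rangle+C\kappa\|g\|_*^2+C\|G\|^2/(t\kappa).$$
The last term is at most $\frac14\eta\|G\|^2$ if $C_0$ is large. Also $\langle G,R\rangle\le\frac14\eta\|G\|^2+\|R\|_*^2/\eta$. With (10) and (12), we obtain
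$$\Delta\Psi\le-\eta\|G\|^2+\eta\langle G,\xi\rangle+C\frac{\eta\log t}t(1+\Psi)+\tilde O(\eta^5+\kappa\eta^{7/6}). \tag{13}$$
For $j=0$ the errors are summable, because $\alpha>1/5$. By (F1), $\Psi_0$ has a finite limit $\Psi_\infty$.

By Fenchel duality, $\Psi_j=\max_G\{\langle G,z\rangle-D_t^*(G)-\|G\|^2/(2\kappa_j)\}$, with the maximum attained at $G_j$. Therefore
$$\tfrac12(\kappa_{j-1}^{-1}-\kappa_j^{-1})\|G_{j-1}\|^2\le\Psi_j-\Psi_{j-1}\le\tfrac12\kappa_{j-1}^{-1}\|G_j\|^2. \tag{14}$$

Suppose that $\Psi_{j-1}\to\Psi_\infty$. Let $V$ have increments $\eta\langle G_j,\xi\rangle-\frac12\eta\|G_j\|^2$. For each large $t$, Hoeffding's lemma shows that $\exp(\eta_t^{-1/2}(V_n-V_t))$, $n\ge t$, is a supermartingale. The maximal inequality and Borel–Cantelli give $\sup_{n\ge t}(V_n-V_t)\le\eta_t^{1/4}$ for all large $t$. By (13), (14) and $\vartheta<\alpha/6$,
$$\Delta\Psi_j\le-\eta\kappa_{j-1}\big(\Psi_j-\Psi_\infty-o(1)(1+\Psi_j)\big)+\Delta V .$$
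Since $\sum\eta\kappa_{j-1}=\infty$, the sequence $\Psi_j$ falls below $\Psi_\infty+\epsilon$ infinitely often. After a sufficiently late such time, it cannot exceed $\Psi_\infty+2\epsilon$. As $\Psi_j\ge\Psi_{j-1}$, it converges to $\Psi_\infty$.

Finally, the left inequality of (14) with $j=N+1$ gives $\|G_N\|^2=o(\kappa_N)$. □

**Lemma 8** Put $L=L_1+L_2$. Almost surely the orthogonal projection of $b(t)$ on $L$ converges, and for every $v\perp L$ the sequence $\langle v,y(t)\rangle$ has a limit in $[-\infty,\infty]$.

**Proof** Let $\hat b=e^{x_N}$. By Lemma 7 and (8), the projection of $\hat b-p$ on $L$ tends to zero. In particular $\hat b$ is bounded, since $\mathbf 1\in L_1$.

Take a subsequence on which $b$ and $\hat b$ converge, and let $v$ be the limit of $b-\hat b$. By (10), $v\perp L_1$, so $\|v\|=O(\eta)$. Hence
$$|\langle v,\log b-\log\hat b\rangle|\le\|v\|\big(\|G_N\|/\kappa_N+\|\phi\|_*\big)\to0.$$
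Each term of this inner product with $v_i\ne0$ has a limit in $(0,\infty]$ along the subsequence. Thus $v=0$. So $b-\hat b\to0$, and the first assertion follows because $p$ converges.

For the second, let $T$ be a large power of two and $x=x_0(T)$. For $T\le t\le2T$ put
$$\chi_t=z_t-x+\sum_{n=T}^{t-1}2\rho_nr_n,\qquad\text{so that}\quad\Delta\chi=g.$$
Since $\Psi_0$ is bounded, $\|\chi_T\|_*^2=O(T\eta_T)$, and (12) gives $D_t(x)=O(1)$. Convexity, together with $\langle r_n,b-p\rangle\ge0$, yields
$$\langle\chi_t,b-p\rangle\ge-D_t(x)-\|\phi\|_*\|b-p\|\ge-O(1).$$
Moreover $2\|\chi\|_*\|R\|_*\le\|\chi\|_*^2/t+t\|R\|_*^2$, and $t\|R\|_*^2=o(\eta)$. Therefore
$$\mathsf E\|\chi_{t+1}\|_*^2\le(1+C/t)\|\chi_t\|_*^2+O(\eta),$$
where $C$ is deterministic and the constant in $O(\eta)$ is a.s. finite.

Stop the process if the additive term exceeds $T^\epsilon\eta_T$, and discard the block if $\|\chi_T\|_*^2>T^{1+\epsilon}\eta_T$. Almost surely neither happens for large $T$. By the maximal inequality, the stopped process $\|\chi_t\|_*^2$ exceeds $T^{1+2\epsilon}\eta_T$ with probability $O(T^{-\epsilon})$. Borel–Cantelli gives $\max_t\|\chi_t\|_*^2=\tilde O(T\eta_T)$.

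For $v\perp L$ we have $\|v\|\le C\eta^2|v|$. The oscillation of $\langle v,z_t+\sum_{n<t}2\rho_nr_n\rangle$ on $[T,2T]$ is therefore $\tilde O(\sqrt{T\eta_T^5})$. This is summable over dyadic $T$, so that sequence converges. Finally $\langle v,\phi\rangle\to0$, and the rational function $\langle v,r\rangle$ eventually has constant sign. □

We can now prove the first main result.

**Theorem 1** Assume A1 and (1), with $1/5<\alpha\le1$. For every initial vector with no zero coordinate, the sequence $b(t)$ of Algorithm P converges a.s. to a log-optimal portfolio.

**Proof** Let $b',b''$ be limit points, and put $v=b'-b''$. Both are log-optimal by Lemma 2. Thus $v$ is supported on the active stocks, $\sum v_i=0$, and $\langle v,X\rangle=0$ a.s. We claim that $\langle v,y(t)\rangle$ has a limit in $[-\infty,\infty]$.

For $\alpha\le1/3$ this is Lemma 8. For $\alpha>1/3$, use
$$\Delta\langle v,y\rangle=-\eta^2\langle v,X^2S^{-2}\rangle+O(\eta^3).$$
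If $\alpha>1/2$, these increments are summable. If $1/3<\alpha\le1/2$, apply Lemma 5(a) to $\mathsf E[X^2(S^{-2}-1)]\in\mathcal I^1$. Summation by parts and martingale convergence show that the vector series $\sum\eta^2(X^2S^{-2}-\mathsf EX^2)$ converges. This proves the claim.

Along the two subsequences, the limit equals $\sum_{v_i\ne0}v_i\log b'_i$ and $\sum_{v_i\ne0}v_i\log b''_i$ respectively. The first sum has no term equal to $-\infty$, and the second has none equal to $+\infty$. Since they agree, all terms are finite, and
$$\sum_{v_i\ne0}(b'_i-b''_i)(\log b'_i-\log b''_i)=0.$$
Every term of this sum would be positive. Hence $b'=b''$. □

**Remark 1** The proof uses the regularity of (1), through the slow variation of $H$ and $p$. We make no claim for arbitrary sequences with $\sum\eta_t^5<\infty$.

## §4. A market in which Algorithm P cycles

In this section $0<\alpha\le1/5$, and the auxiliary letters of §3 are reused. The indices $a,k$ of a stock run over $\mathbb Z/3$. Put
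$$\omega=e^{2\pi i/3},\qquad g=1/2,\qquad\gamma=1/2000.$$

Let $(I_a,J_{a+1})$, $a\in\mathbb Z/3$, be independent pairs. Each equals $(1,1)$, $(1,-1)$ or $(-1,1)$ with probabilities $\frac14,\frac14,\frac12$. Given these pairs, choose the $z_a$ independently and uniformly among the solutions of
$$z_a^3=\gamma I_a+i\sqrt{1-\gamma^2}\,J_a.$$
The nine price relatives are
$$X_{ak}=1+g\operatorname{Re}(\omega^kz_a). \tag{15}$$
This market has finitely many scenarios, and its price relatives lie in $[\frac12,\frac32]$. Its law is invariant under each rotation $z_a\mapsto\omega z_a$. Direct calculation gives
$$\kappa:=\mathsf Ez_a^3=\tfrac i2\sqrt{1-\gamma^2},\qquad \mathsf EI_az_a^3=\gamma,\quad\mathsf EI_az_{a+1}^3=\bar\kappa,\quad\mathsf EI_az_{a+2}^3=0. \tag{16}$$

For each group of three stocks, put $p_a=\sum_kb_{ak}$, $\beta_a=\sum_k\omega^kb_{ak}$ and $r_a=\beta_a/p_a$. Then $|r_a|\le1$ and
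$$S=1+\delta+g\sum_a\operatorname{Re}(\beta_az_a),\qquad 27\prod_kb_{ak}=p_a^3(1-3|r_a|^2+2\operatorname{Re}r_a^3). \tag{17}$$
All stocks have mean one. By Jensen's inequality, a portfolio is optimal exactly when $S=1$ a.s., that is, when every $\beta_a$ vanishes. The optimal set is therefore the triangle
$$\mathcal T=\Big\{b:\ b_{ak}=q_a/3,\ q_a\ge0,\ \sum q_a=1\Big\}.$$

We now omit the group index and mark updated values by a prime. Put
$$A=1-\eta+\eta/S,\quad B=\eta g/S,\quad N=A^2+B^2/2,\quad \nu=(ABz+B^2\bar z^2/4)/N.$$
Squaring (2) gives $b_k'=Nb_k(1+2\operatorname{Re}(\nu\omega^k))$. Hence
$$p'=Np(1+\ell),\qquad r'=\frac{r+\bar\nu+\nu\bar r}{1+\ell},\qquad\ell=2\operatorname{Re}(\nu r). \tag{18}$$

Define
$$\varrho_0^2=\eta+|\delta|+\sum_a|\beta_a|^2,\qquad\varrho^2=\eta+|\delta|+\sum_ap_a|r_a|^2,$$
so that $\varrho_0\le C\varrho$. Rotating $z$ by $\omega$ rotates $\nu$ by $\omega$ when $\beta=0$. Thus $\mathsf E\bar\nu$ and $\mathsf E\bar\nu^2$ vanish at $\beta=0$, whatever the other groups hold. Expanding $1/S$ gives, for small $\varrho_0$,
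$$\begin{aligned}
\mathsf E\bar\nu&=-\tfrac12\eta g^2\beta+\tfrac14\eta g^3\bar\kappa\bar\beta^2+O(\eta\varrho_0^2|\beta|),&\mathsf E|\nu|^2&=\eta^2g^2+O(\eta^2\varrho_0^2),\\
\mathsf E\bar\nu^2&=-\eta^2g^3\bar\kappa\bar\beta+O(\eta^2\varrho_0|\beta|),&\mathsf E\bar\nu^3&=\eta^3g^3\bar\kappa+O(\eta^3\varrho_0),\\
N-1&=O(\eta\varrho_0),&\mathsf E(N-1)&=O(\eta\varrho_0^2).
\end{aligned} \tag{19}$$

**Lemma 9** Along the algorithm, $\varrho^2=\tilde O(\eta)$.

**Proof** Let $Y=p^j|r|^2$ with $j\in\{1,2\}$. By (18) and (19), $|\Delta Y|\le C\eta p^j(|r|+\eta)$ and
$$\mathsf E\Delta Y=-\eta g^2p^{j+1}\big[|r|^2+\operatorname{Re}r^3-(2-j)|r|^4+O(\varrho_0|r|^2)\big]+O(\eta\varrho_0^2Y+\eta^2p^j).$$
We have $|r|^2+\operatorname{Re}r^3-|r|^4\ge|r|^2/4$. For $|r|\le1/2$ this follows from $\operatorname{Re}r^3\ge-|r|^3$. For $|r|\ge1/2$ it follows from $\operatorname{Re}r^3\ge(3|r|^2-1)/2$, which is implied by (17). So eventually
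$$\mathsf E\Delta Y\le-c\eta pY+C\eta\varrho_0^2Y+C\eta^2p^j.$$

Suppose that $\varrho_0=\tilde O(\eta^\theta)$. Take $j=2$ and $l_t=t^\epsilon\max(\eta,\eta^{4\theta})$. Since $p\ge\sqrt Y$, Lemma 1 applies with $\mu_t=c\eta pY/2$. It improves $\theta$ to $\min(2\theta,1/2)$. Lemma 3 supplies $\theta=1/6$, so two applications give $\theta=1/2$.

Now take $j=1$ and $l_t=t^\epsilon\eta$. Since $p\ge Y$, Lemma 1 applies once more. □

Let $\mathsf P$ be the orthogonal projection of $\mathbb R^3$ on the plane of zero sum. The slow coordinates are
$$x=\mathsf P\Big(\tfrac13\sum_k\log b_{ak}\Big)_a,\qquad q_a=\frac{e^{x_a}}{e^{x_0}+e^{x_1}+e^{x_2}}.$$
By (17), $|p-q|=O(\varrho^2)$. In particular $b_{ak}-q_a/3\to0$. Define
$$G(q)=-K\,\mathsf P(\lambda q_a+q_{a+1}^2)_a,\qquad K=\frac5{144}g^7\gamma(1-\gamma^2),\quad\lambda=\frac{24\gamma}{g(1-\gamma^2)}<\frac1{24}.$$

**Lemma 10** There is an adapted sequence $\tilde x=x+O(\eta^2)$ such that
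$$\mathsf E\Delta\tilde x=\eta^5G(q)+O(\eta^3\varrho^5),\qquad\Delta\tilde x=\tfrac16\gamma g^3\eta^3\,\mathsf P(I_a)_a+O(\eta^3\varrho). \tag{20}$$

**Proof** We use the identity
$$\prod_k\big(A+B\operatorname{Re}(\omega^kz)\big)=A^3-\tfrac34AB^2+\tfrac14B^3\operatorname{Re}z^3.$$
It shows that
$$\Delta x=\tfrac23\mathsf P\big(\log(1+\gamma\Lambda I_a)\big)_a,\qquad\Lambda=\frac{B^3}{4A^3-3AB^2}=\frac{\eta^3g^3}{4S^3}(1+O(\eta)).$$
Expand $\Lambda$ in powers of $V=S-1-\delta$. Rotation invariance and $\mathsf EI_a=0$ give $\mathsf EI_aV^j=0$ for $j=0,1,2,4$. By (16),
$$\mathsf EI_aV^3=\tfrac14g^3\operatorname{Re}(\gamma\beta_a^3+\bar\kappa\beta_{a+1}^3).$$
The cubic coefficient of $(1+V)^{-3}$ is $-10$, so
$$\mathsf E\Delta x=-\tfrac5{12}\gamma g^6\eta^3\,\mathsf P\big(\operatorname{Re}(\gamma\beta_a^3+\bar\kappa\beta_{a+1}^3)\big)_a+O(\eta^3\varrho^5). \tag{21}$$

It remains to average $\beta^3$. With $d=\bar\nu+\nu\bar r$, formula (18) gives
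$$\frac{p'^2r'^3}{N^2p^2}=\frac{(r+d)^3}{1+\ell}=r^3+3r^2d-r^3\ell+3rd^2+\bar\nu^3+O(\eta^2|r|^3+\eta^3|r|+\eta^4).$$
Insert (19), and use $\eta\le\varrho^2$ and $p|r|^2\le\varrho^2$. Up to an error $O(\eta\varrho^5)$, uniformly as $p\to0$,
$$\mathsf E\Delta(p^2r^3)=\eta g^2\Big[-\tfrac32\beta^3+\tfrac34(g\bar\kappa p-2)(p^3|r|^4-4\eta p^2|r|^2)+g\bar\kappa\eta^2p^2\Big].$$
For $j=2,3$, only the leading terms of $\mathsf E\bar\nu$ and $\mathsf E|\nu|^2$ are needed to obtain, with the same error,
$$\begin{aligned}
\mathsf E\Delta(p^j|r|^4)&=-2\eta g^2(p^{j+1}|r|^4-2\eta p^j|r|^2),\\
\mathsf E\Delta(\eta p^{j-1}|r|^2)&=-\eta g^2(\eta p^j|r|^2-\eta^2p^{j-1}).
\end{aligned}$$
Consequently the bounded function
$$\varphi=p^2r^3+\tfrac34(g\bar\kappa p-2)\big(\tfrac12p^2|r|^4-2\eta p|r|^2\big)$$
satisfies $\Delta\varphi=O(\eta\varrho^2)$ and
$$\mathsf E\Delta\varphi=-\tfrac32\eta g^2\Big[\beta^3-\eta^2\big(2p-\tfrac13g\bar\kappa p^2\big)\Big]+O(\eta\varrho^5).$$
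Set
$$\tilde x=x-\tfrac5{18}\gamma g^4\eta^2\,\mathsf P\big(\operatorname{Re}(\gamma\varphi_a+\bar\kappa\varphi_{a+1})\big)_a.$$
The variation of the factor $\eta^2$ contributes $O(\eta^2/t)=O(\eta^7)$. Thus the correction replaces each $\beta^3$ in (21) by $\eta^2(2p-\frac13g\bar\kappa p^2)$. Since $\kappa$ is imaginary, the real part in (21) becomes
$$\eta^2\big(2\gamma p_a+\tfrac1{12}g(1-\gamma^2)p_{a+1}^2\big).$$
Replacing $p$ by $q$ proves the first formula of (20). The second follows from the expressions for $\Delta x$ and $\Delta\varphi$. □

**Lemma 11** The probability that $q(t)\to(\frac13,\frac13,\frac13)$ is zero.

**Proof** We work on the event $x\to0$, and first improve the remainder in (20). Near the centre of $\mathcal T$, the variables $(x,\beta,\delta)$ are real-analytic coordinates. Give each $\beta_a$ and $\bar\beta_a$ weight 1, and give $\delta$ and $\eta$ weight 2.

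Apart from the term $O(\eta^7)$ caused by the change of $\eta$, the remainder in (20) is $\eta^3$ times an analytic function of $(x,\beta,\delta,\eta)$ of size $O(\varrho^5)$. This function is a combination of monomials of weight 5, with coefficients analytic in $x$, plus $O(\varrho^6)$. From (3), (18) and (19),
$$\Delta\beta_a=\eta gq_a\bar z_a+O(\eta\varrho),\qquad\mathsf E\Delta\beta_a=-\tfrac12\eta g^2q_a\beta_a+O(\eta\varrho^2),$$
$$\Delta\delta=-2\eta\delta+\tfrac12g^2\eta^2+O(\eta^2\varrho),\qquad\Delta x=O(\eta^3).$$
Hence every monomial $Q$ of weight 5 satisfies
$$\mathsf E\Delta Q=-\eta c_Q(x)Q+\eta Q_1+O(\eta\varrho^6),$$
where $Q_1$ is a combination of monomials of weight 5 with a higher power of $\eta$. Since the weight is odd, $Q$ contains some $\beta_a$ or $\bar\beta_a$, and so $c_Q\ge c>0$.

This triangular system lets us cancel all terms of weight 5 by adding to $\tilde x$ a suitable combination of the $\eta^2Q$. The resulting sequence $\hat x=x+O(\eta^2)$ lies in the same plane. By Lemma 9 and (20), it satisfies
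$$\mathsf E\Delta\hat x=\eta^5G(q)+\tilde O(\eta^6),\qquad\mathsf E\Delta\hat x\Delta\hat x^T=\eta^6(c_1\mathsf P+o(1)),\qquad|\Delta\hat x|\le C\eta^3,$$
with $c_1>0$. Linearization gives $\langle x,G(q)\rangle=K(\frac19-\frac\lambda3)|x|^2+O(|x|^3)$, and the leading coefficient is positive.

Put $R=|\hat x|^2+h\eta$, where $h>0$ is a small constant. In the plane, the Laplacian of $\log R$ is $4h\eta/R^2$. Also $|\Delta\eta|\le C\eta^6$ and $|\hat x|\tilde O(\eta^6)=o(\eta^5|\hat x|^2+\eta^6)$. Taylor's formula therefore gives
$$\mathsf E\Delta\log R\ge\frac{\eta^5}R\Big[c_2R+\frac{2c_1h\eta^2}R-(Ch+o(1))\eta\Big],$$
with $c_2>0$ and $C$ independent of $h$. The first two terms in the bracket sum to at least $2\sqrt{2c_1c_2h}\,\eta$. For small $h$, the bracket is thus eventually positive.

By (F1), $\max(-\log R,0)$ has a finite limit a.s. on our event. But $R\to0$ on this event, so it has probability zero. □

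**Theorem 2** In the market (15), assume (1) with $0<\alpha\le1/5$. For every initial vector with no zero coordinate, the set of limit points of $b(t)$ is a.s. the whole relative boundary of $\mathcal T$. In particular, for each group $a$,
$$\liminf_{t\to\infty}p_a(t)=0,\qquad\limsup_{t\to\infty}p_a(t)=1\qquad\text{a.s.}$$

**Proof** Define $\tilde q$ from $\tilde x$ as $q$ was defined from $x$. By Lemmas 9 and 10, $\tilde q$ is a stochastic approximation with steps $\eta^5$ to the system
$$\dot q_a=q_a\big(G_a(q)-\langle q,G(q)\rangle\big) \tag{22}$$
on the simplex. Its errors are $o(\eta^5)$, plus martingale differences of size $O(\eta^3)$. We have $\sum\eta^5=\infty$. On an interval that starts at $t$ and has $\sum\eta^5\le1$, we have $\sum\eta^6\le\eta_t$. Azuma's inequality and Borel–Cantelli therefore verify the hypothesis of (F2).

In the interior, direct expansion gives
$$\frac d{d\tau}\log(q_0q_1q_2)=-K\sum_a(q_{a+1}-\lambda)(q_a-q_{a+1})^2.$$
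We claim that
$$\sum_aq_{a+1}(q_a-q_{a+1})^2\ge\frac1{24}\sum_a(q_a-q_{a+1})^2.$$
By cyclic symmetry, assume that $q_1$ is the largest coordinate. If $q_0\ge q_1/2$, two of the weights on the left are at least $1/6$, and any two of the squared differences make up at least a third of their total. Otherwise $q_1(q_0-q_1)^2\ge q_1^2/12$, while the total is at most $2q_1^2$. This proves the claim.

Since $\lambda<1/24$, the product $q_0q_1q_2$ decreases strictly away from the centre and the boundary. By (F2), the limit set is either the centre or a subset of the boundary. Lemma 11 excludes the centre.

On the edge $q_{a+2}=0$,
$$G_{a+1}-G_a=K\big[(q_{a+1}-\lambda)^2+\lambda(1-\lambda)\big]>0.$$
So (22) runs along each edge from vertex $a$ to vertex $a+1$. The only internally chain transitive subsets of the boundary are the single vertices and the whole boundary.

If $q$ converged to vertex $a$, then (20) and the martingale strong law would give
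$$x_{a+1}(t)-x_a(t)=(K\lambda+o(1))\sum_{n<t}\eta_n^5\to+\infty .$$
This contradicts $q_{a+1}/q_a\to0$. Hence the limit set is the whole boundary, and $b_{ak}-q_a/3\to0$ completes the proof. □

**Remark 2** For the rates (1), Theorems 1 and 2 show that assumption A2 can be removed from [6, Theorem 2] if and only if $\sum\eta_t^5<\infty$. This is the summability condition of that theorem with its parameter $q$ equal to 8. In the example, the growth rate still tends to its maximum by Lemma 2, while almost all the capital passes from one group of stocks to the next infinitely often.

## References

[1] M. Benaïm, Dynamics of stochastic approximation algorithms, *Séminaire de Probabilités XXXIII*, Lecture Notes in Math. **1709**, Springer, 1999, 1–68.

[2] S. Bervoets, M. Faure and L. Renou, Non-Bayesian learning in misspecified models, arXiv:2503.18024, 2025.

[3] M.W. Birch, Maximum likelihood in three-way contingency tables, *J. Roy. Statist. Soc. B*, **25**(1963), 220–233.

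[4] A. Damian, T. Ma and J.D. Lee, Label noise SGD provably prefers flat global minimizers, *Advances in Neural Information Processing Systems*, **34**(2021).

[5] D. Davis and D. Drusvyatskiy, Stochastic model-based minimization of weakly convex functions, *SIAM J. Optim.*, **29**(2019), 207–239.

[6] J. Huang and Z. Ye, An adaptive algorithm for log-optimal portfolio and its theoretical analysis, Shanghai Jiao Tong University, received 1999.

[7] W. Kong, A mini-batch counterexample to last-iterate convergence in definable optimization, arXiv:2608.19074, 2026.

[8] Z. Li, T. Wang and S. Arora, What happens after SGD reaches zero loss? A mathematical framework, arXiv:2110.06914, 2021.

[9] R.M. May and W.J. Leonard, Nonlinear aspects of competition between three species, *SIAM J. Appl. Math.*, **29**(1975), 243–253.

[10] H.H. Nguyen, Q. Nguyen, A.D. Nguyen and S.T. Maguluri, Almost sure convergence of nonlinear stochastic approximation: an interplay of noise and step size, arXiv:2602.10580, 2026.

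[11] R. Pemantle, Nonconvergence to unstable points in urn models and stochastic approximations, *Ann. Probab.*, **18**(1990), 698–712.

[12] H. Robbins and D. Siegmund, A convergence theorem for non negative almost supermartingales and some applications, *Optimizing Methods in Statistics*, Academic Press, 1971, 233–257.

[13] O. Shamir and T. Zhang, Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes, *Proc. 30th Int. Conf. on Machine Learning*, 2013, 71–79.

[14] G.W. Stewart, On scaled projections and pseudoinverses, *Linear Algebra Appl.*, **112**(1989), 189–193.

[15] D. Talay and L. Tubaro, Expansion of the global error for numerical schemes solving stochastic differential equations, *Stochastic Anal. Appl.*, **8**(1990), 483–509.
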